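# Finite Length and Sharp Disagreement Bounds for Switching Networks with Antagonistic and Matrix-Valued Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time averaging over a switching network of $n$ nodes, in which a state in $\mathbb R^d$ is multiplied by a gain from a set $\Gamma$ when it is transmitted. Self-weights and arc weights are at least $\lambda>0$. For signed networks, $\Gamma=\{1,-1\}$, the states are known to converge and to agree in absolute value if the graph is uniformly jointly strongly connected, or bidirectional and infinitely jointly connected. We extend this conclusion to every finite set of matrices of spectral norm at most one, and prove that the trajectories have uniformly bounded length. For orthogonal gains closed under inversion and $\lambda\le 1/(2(n-1))$, finiteness of $\Gamma$ is also necessary. For finite sets of this kind and $\lambda<1/n$, we determine the worst-case number of steps at which some arc has a discrepancy above $\varepsilon$. Its order is $\log^{1+\delta}(1/\varepsilon)$ under uniform joint strong connectivity and $\log^{n-1+\delta}(1/\varepsilon)$ for bidirectional graphs, where $\delta\le d$ is an algebraic invariant of $n$ and $\Gamma$. For signed networks the two exponents are $2$ and $n$.

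## 1. Introduction

Repeated local averaging is a basic mechanism of distributed computation (Tsitsiklis et al., 1986). Over switching graphs it leads to consensus under joint connectivity conditions (Jadbabaie et al., 2003; Moreau, 2005). If an interaction can be postponed arbitrarily long, there is no bound on the convergence time. Chazelle (2011, 2019) therefore counted the steps at which two neighbors differ by more than $\varepsilon$. For $n$ cooperative agents with bidirectional links, he showed that the worst-case count has order $\log^{n-1}(1/\varepsilon)$.

Altafini (2013) modeled antagonism by reversing the sign of the transmitted state. Meng et al. (2016, Theorems 2.1 and 2.2) studied the discrete-time model with arbitrarily switching signs and weights bounded below. They proved that the states have limits of equal absolute value if the graph is uniformly jointly strongly connected, or bidirectional and infinitely jointly connected. Hendrickx (2014) lifted the model to a cooperative network of $2n$ nodes, and Liu et al. (2017) characterized exponential convergence under repeated joint strong connectivity. Proskurnikov and Cao (2017) and Proskurnikov et al. (2020) relaxed the connectivity to reciprocity conditions, using an averaging inequality for the absolute values. Gains in finite groups were studied by Chen et al. (2017) for fixed graphs, and by Wang et al. (2018) for cyclic groups and switching graphs.

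These methods leave two questions unanswered. The first is which gains guarantee convergence. Lifting requires a finite group, and the averaging inequality controls only the norms of vector states. The second is how much disagreement can occur along the way. For bidirectional signed graphs, lifting combined with Chazelle's theorem gives finite length and the exponent $2n-1$, which turns out not to be optimal.

We address both questions for weights bounded below. Under a reciprocity condition that covers both classes of graphs above, every finite set of nonexpansive matrices gives trajectories of finite length, even if it generates an infinite group. Every infinite set of orthogonal matrices closed under inversion admits a nonconvergent trajectory on a fixed bidirectional graph. For finite sets of orthogonal gains closed under inversion, and a weight bound below $1/n$, we find the exact exponent of the count in both classes. In particular, under the hypotheses of Theorem 2.1 of Meng et al. (2016), the absolute values differ by more than $\varepsilon$ at only $O(\log^2(1/\varepsilon))$ instants, whatever the signs do.

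The upper bounds use two known ideas. One is the time-varying quadratic function of Touri and Nedić (2014). The other is an induction over epochs, used by Chazelle (2011) and, for products of projections, by Meshulam (1996) and Güntürk and Thao (2023). The latter proved that all positive powers of the displacements are summable for relaxed projections onto finitely many subspaces, under a regularity condition. Our updates need not be symmetric or nonexpansive in a common Euclidean norm. The exact exponents come from a decomposition into irreducible pieces and a matching construction. That construction uses a variant of the quasi-multiplicativity of irreducible matrix families (Feng, 2009).

## 2. Problem Formulation and Main Results

Let $V=\{1,\dots,n\}$ with $n\ge2$. Node $i$ has state $x_i\in\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and set $\|x\|=\max_i|x_i|$. Distances to subspaces refer to $\|\cdot\|$. The *gain set* $\Gamma$ is a nonempty set of real $d\times d$ matrices of spectral norm at most one.

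### 2.1 Interaction Graph

An *arc* from $j$ to $i\ne j$ is a triple $(j,i,R)$ with $R\in\Gamma$. The set $E_k$ of arcs used at time $k$ has at most one arc for each ordered pair of nodes. A set of arcs on $U\subseteq V$ is *connected* if it connects $U$ when directions are ignored.

**Definition 2.1.** The sequence $\{E_k\}$ is

1. *uniformly jointly strongly connected* if, for some $T$, the arcs of any $T$ consecutive steps form a strongly connected graph on $V$;
2. *bidirectional* if every arc from $j$ to $i$ is accompanied at the same step by an arc from $i$ to $j$, with any gain;
3. *infinitely jointly connected* if $\bigcup_{t\ge k}E_t$ is connected on $V$ for every $k$.

**Assumption 2.1.** There is an integer $B\ge0$ such that, for every $S\subseteq V$ and every time interval in which no arc leaves $S$, arcs enter $S$ at no more than $B$ steps of that interval.

This is a version of the reciprocity conditions of Proskurnikov et al. (2020) and Parasnis et al. (2022). It holds with $B=T-1$ under uniform joint strong connectivity, and with $B=0$ for bidirectional sequences.

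### 2.2 Node Dynamics

The states evolve by
$$
x_i(k+1)=w_{ii}(k)x_i(k)+\sum_{(j,i,R)\in E_k}w_{ij}(k)\,R\,x_j(k),\qquad i\in V. \tag{1}
$$

**Assumption 2.2.** Each matrix $W(k)=[w_{ij}(k)]$ is row-stochastic. For a constant $\lambda\in(0,1)$, we have $w_{ij}(k)\ge\lambda$ if $j=i$ or $E_k$ has an arc from $j$ to $i$. All other entries are zero.

**Remark 2.1.** The model of Meng et al. (2016) is the case $d=1$, $\Gamma=\{1,-1\}$. Weights, arcs and gains may depend on the state. We evaluate them along the given trajectory, which makes (1) a linear time-varying system.

The *discrepancy* of an arc $e=(j,i,R)$ is $r_e(x)=|x_i-Rx_j|$. Put $r(k)=\max_{e\in E_k}r_e(x(k))$, with $r(k)=0$ if $E_k$ is empty. Then
$$
\|x(k+1)-x(k)\|\le r(k). \tag{2}
$$
By scaling, we always assume $\|x(0)\|\le1$. For $0<\varepsilon\le1$, define
$$
N(\varepsilon)=\#\{k:r(k)>\varepsilon\},\qquad \ell=\ell(\varepsilon)=1+\log(1/\varepsilon).
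$$
For a set $\sigma$ of arcs, let $L_\sigma=\{z:r_e(z)=0\text{ for all }e\in\sigma\}$. The letters $C$ and $c$ denote positive constants that depend only on $n,\Gamma,\lambda$ and on $B$ or $T$.

### 2.3 Main Results

We begin with convergence for finite gain sets.

**Theorem 2.1.** *Let $\Gamma$ be finite and let Assumptions 2.1 and 2.2 hold. Then $N(\varepsilon)\le C\ell^{nd}$, and for every $s>0$,*
$$
\sum_{k\ge0}\|x(k+1)-x(k)\|^s\le\sum_{k\ge0}r(k)^s\le C_s,
$$
*where $C_s$ depends also on $s$. The limit $z=\lim_k x(k)$ exists, and $z_i=Rz_j$ for every arc $(j,i,R)$ used infinitely often. If $\{E_k\}$ is infinitely jointly connected, then $|z_1|=\dots=|z_n|$.*

Agreement of the norms is also accessible through averaging inequalities. Convergence of the states depends on the finiteness of $\Gamma$, as the next result shows.

**Theorem 2.2.** *Let $\Gamma$ be an infinite set of orthogonal matrices closed under inversion, and let $\lambda\le1/(2(n-1))$. On a fixed bidirectional star, with constant weights satisfying Assumption 2.2, there are an initial state and a switching of the gains for which no $x_i(k)$ converges.*

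*Moreover, there are $\varepsilon_m\to0$ and, for each $m$, a trajectory on this star with $N(\varepsilon_m)\ge\varepsilon_m^{-2}/16$. This order is the largest possible, since $N(\varepsilon)\le C\varepsilon^{-2}$ for every gain set under Assumptions 2.1 and 2.2.*

For these gain sets and weight bounds, convergence is thus guaranteed if and only if $\Gamma$ is finite.

To state the exact order of $N(\varepsilon)$, let the gains be orthogonal. A *bundle* on $U\subseteq V$ is a product $F=\prod_{i\in U}F_i$ of subspaces of $\mathbb R^d$. It is *$\sigma$-invariant* if $RF_j=F_i$ for all $(j,i,R)\in\sigma$. A minimal nonzero $\sigma$-invariant bundle is *$\sigma$-irreducible*.

**Definition 2.2.** A *chain* of length $h$ on $U$ consists of connected arc sets $\sigma_1\subseteq\dots\subseteq\sigma_h$ on $U$ and bundles $F^1\subseteq\dots\subseteq F^h$ such that

1. $F^t$ is $\sigma_t$-irreducible and $F^t\cap L_{\sigma_t}=\{0\}$ for $1\le t\le h$;
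2. $F^t\cap L_{\sigma_{t-1}}\ne\{0\}$ for $2\le t\le h$.

The *depth* $\delta=\delta(n,\Gamma)$ is the greatest length of a chain on $V$. The empty chain has length zero.

**Theorem 2.3.** *Let $\Gamma$ be a finite set of orthogonal matrices closed under inversion, and let Assumption 2.2 hold.*

*(i) Under Assumption 2.1, $N(\varepsilon)\le C\ell^{\,n-1+\delta}$.*

*(ii) Under uniform joint strong connectivity, $N(\varepsilon)\le C\ell^{\,1+\delta}$.*

*(iii) Let $\lambda<1/n$. For every sufficiently small $\varepsilon$, some bidirectional, infinitely jointly connected system has a trajectory with $N(\varepsilon)\ge c\ell^{\,n-1+\delta}$. Also, some bidirectional system that is connected at every step has a trajectory with $N(\varepsilon)\ge c\ell^{\,1+\delta}$. In both, opposite arcs carry mutually inverse gains.*

**Remark 2.2.** For $\sigma$ connected on $V$, let $H_\sigma$ be the group of products of gains along closed walks from node 1. An arc traversed backwards contributes its inverse gain. By transport along a spanning tree, $F\mapsto F_1$ identifies the $\sigma$-invariant bundles with the $H_\sigma$-invariant subspaces. Likewise, $z\mapsto z_1$ identifies $L_\sigma$ with the vectors fixed by $H_\sigma$. This gives the following values for all $n\ge2$.

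- We always have $\delta\le d$, since the inclusions $F^{t-1}\subset F^t$ are strict.
- For $\Gamma=\{I\}$ we have $\delta=0$, which recovers Chazelle's exponent $n-1$.
- If $\Gamma$ has at least two elements and they all commute, then $\delta=1$. Two different gains on one pair of nodes make $H_\sigma$ nontrivial, so $\delta\ge1$. In a chain of length two, the vectors of $F^2_1$ fixed by $H_{\sigma_1}$ would form a nonzero $H_{\sigma_2}$-invariant subspace. This subspace would be all of $F^2_1$, contradicting $F^1\cap L_{\sigma_1}=\{0\}$.
- For the signed permutation matrices, $\delta=d$. Let $\sigma_t$ consist of a fixed spanning tree with gains $I$ and all arcs $(2,1,R)$, where $R$ is a signed permutation of the first $t$ coordinates. Take $F^t_i=\mathbb R^t\times\{0\}$.

For signed networks we can also count the instants at which consensus in absolute value fails. Put $g(k)=\max_i|x_i(k)|-\min_i|x_i(k)|$.

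**Corollary 2.1.** *Let $d=1$, $\Gamma=\{1,-1\}$, and let Assumption 2.2 hold. For bidirectional sequences, $N(\varepsilon)\le C\ell^n$. Under uniform joint strong connectivity,*
$$
N(\varepsilon)\le C\ell^2,\qquad \#\{k:g(k)>\varepsilon\}\le C\ell^2 .
$$
*The first two orders are attained if $\lambda<1/n$, and the third if $\lambda\le1/(4(n-1))$.*

## 3. Proofs

We establish three lemmas and then prove the results in order.

A *run* on $U\subseteq V$ is a finite trajectory $x(a),\dots,x(b)$ of (1) on the node set $U$, with $\|x(a)\|\le1$, for which Assumptions 2.1 and 2.2 hold on $[a,b)$. Its count $N(\varepsilon)$ includes the steps $a\le k<b$. It suffices to prove upper bounds for runs.

**Lemma 3.1.** *Put $\beta=\lambda^{(n-1)(B+1)+2}$. For every run there are norms $\|y\|_k^2=\sum_i\pi_i(k)|y_i|^2$, with $\pi_i(k)>0$ and $\sum_i\pi_i(k)\le n$, such that for $a\le k<b$ and $z\in L_{E_k}$,*
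$$
\|x(k+1)-z\|\le\|x(k)-z\|, \tag{3}
$$
$$
\|x(k+1)-z\|_{k+1}^2\le\|x(k)-z\|_k^2-\beta\,r(k)^2. \tag{4}
$$

*Proof.* Set $\pi(k)^{\mathsf T}=\mathbf 1^{\mathsf T}W(b-1)\cdots W(k)$. Its entries sum to $|U|$, and $\pi(k)^{\mathsf T}=\pi(k+1)^{\mathsf T}W(k)$.

We bound these entries from below by a standard support argument (cf. Lorenz, 2005). Fix $i$ and $k$. For $t\ge k$, let $S(t)$ be the support of the $i$th column of $W(t-1)\cdots W(k)$, and let $m(t)$ be the smallest positive entry of that column. Then $m(k)=1$ and $m(t+1)\ge\lambda m(t)$. If no arc enters or leaves $S(t)$ at step $t$, then $m(t+1)\ge m(t)$.

The set $S(t)$ never shrinks, and it grows exactly when an arc leaves it. It takes at most $n-1$ values other than $U$. By Assumption 2.1, $m(t)$ can decrease at most $B+1$ times for each such value. Hence $\pi_i(k)\ge m(b)\ge\lambda^{(n-1)(B+1)}$.

At step $k$, the vector $y=x-z$ obeys (1) and has the same discrepancies as $x$. This gives (3). For convex weights $\alpha_l$,
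$$
\Big|\sum_l\alpha_lu_l\Big|^2=\sum_l\alpha_l|u_l|^2-\sum_{l<m}\alpha_l\alpha_m|u_l-u_m|^2 .
$$
Since $|Ry_j|\le|y_j|$, we obtain
$$
|y_i(k+1)|^2\le\sum_jw_{ij}(k)|y_j(k)|^2-\lambda^2\sum_{e\in E_k\text{ into }i}r_e(x(k))^2 .
$$
Multiplying by $\pi_i(k+1)$ and summing over $i$ gives (4). ∎

By (3) with $z=0$, the restriction of a run to a subinterval is a run, which we call a *subrun*. The restriction of a run to a connected component of the arcs it uses is also a run.

**Lemma 3.2.** *Let $\Gamma$ be finite. If $\tau$ is the set of arcs used by a run and $\rho=\max_{a\le k<b}r(k)$, then $\operatorname{dist}(x(a),L_\tau)\le C\rho$.*

*Proof.* The seminorms $\operatorname{dist}(x,L_\sigma)$ and $\max_{e\in\sigma}r_e(x)$ have the same kernel. There are finitely many pairs $(U,\sigma)$, so the first is at most $\kappa$ times the second for a single constant $\kappa$.

Let $\tau(t)$ be the set of arcs used in $[a,t)$, and put $\eta(t)=\operatorname{dist}(x(a),L_{\tau(t)})$. Thus $\eta(a)=0$. Choose $z\in L_{\tau(t)}$ nearest to $x(a)$. By (3), $\|x(t)-z\|\le\eta(t)$, so $\|x(t)-x(a)\|\le2\eta(t)$.

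Each $r_e$ is $2$-Lipschitz. Hence $r_e(x(a))\le2\eta(t)$ for $e\in\tau(t)$, and $r_e(x(a))\le\rho+4\eta(t)$ for $e\in E_t$. Therefore
$$
\eta(t+1)\le\kappa\big(\rho+4\eta(t)\big).
$$
The value of $\eta$ changes only when a new arc appears. This happens at most $n(n-1)|\Gamma|$ times, which proves the lemma. ∎

**Lemma 3.3.** *Let $\Gamma$ be finite, and let a run use only arcs of $\sigma$. Suppose that certain subsets of $\sigma$ are declared complete, and that*
$$
\operatorname{dist}(x(k),L_\tau)=\operatorname{dist}(x(k),L_\sigma)\quad\text{for all }k\text{ and all complete }\tau. \tag{5}
$$
*If $N(\varepsilon)\le J$ for every subrun whose set of used arcs is incomplete, then $N(\varepsilon)\le C\ell(1+J)$ for the whole run.*

*Proof.* Cut $[a,b)$ into consecutive *epochs*, each the shortest nonempty interval whose set of used arcs is complete. A final remainder may be left. By minimality, each epoch has at most $1+J$ steps with $r(k)>\varepsilon$, and the remainder has at most $J$.

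Put $D(k)=\min_{z\in L_\sigma}\|x(k)-z\|_k^2$. By Lemma 3.1,
$$
D(k+1)\le D(k)-\beta r(k)^2,\qquad D(k)\le n\operatorname{dist}(x(k),L_\sigma)^2\le n .
$$
For an epoch $[t,t')$, Lemma 3.2 and (5) give $D(t)\le C\max_{t\le k<t'}r(k)^2$. Hence $D(t')\le\theta D(t)$ for a constant $\theta\in(0,1)$. After $m$ epochs, $\beta r(k)^2\le D(k)\le n\theta^m$. So only the first $C\ell$ epochs and the remainder can contain a step with $r(k)>\varepsilon$. ∎

### 3.1 Proof of Theorem 2.1

We show by induction on $q$ that $N(\varepsilon)\le C\ell^q$ for every run on $V$ that uses only arcs of a set $\sigma$ with $\operatorname{codim}L_\sigma\le q$. If $q=0$, then $\sigma$ is empty. For $q\ge1$, declare $\tau\subseteq\sigma$ complete if $L_\tau=L_\sigma$. For incomplete $\tau$, the codimension of $L_\tau$ is at most $q-1$, so Lemma 3.3 completes the induction. Thus $N(\varepsilon)\le C\ell^{nd}$.

Since $r(k)\le2$,
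$$
\sum_kr(k)^s\le\sum_{m\ge0}2^{(1-m)s}N(2^{-m})\le C_s .
$$
By (2) with $s=1$, the trajectory converges to some $z$. Since $r(k)\to0$, every arc used infinitely often satisfies $z_i=Rz_j$, and hence $|z_i|\le|z_j|$.

Under infinite joint connectivity, these arcs are connected on $V$. If none of them left a nonempty proper subset $S$, one of them would enter $S$, contrary to Assumption 2.1. They therefore form a strongly connected graph, and all $|z_i|$ are equal. ∎

### 3.2 Proof of Theorem 2.2

For any gain set, (4) with $z=0$ gives $\beta\sum_kr(k)^2\le n$. Hence $N(\varepsilon)\le C\varepsilon^{-2}$.

Now let $\Gamma$ be as in the theorem. By compactness of the orthogonal group, there are $R_m\ne\tilde R_m$ in $\Gamma$ with $G_m=\tilde R_m^{\mathsf T}R_m\to I$. For large $m$, the matrix $G_m$ rotates some invariant plane by an angle $\theta_m>0$, and $\theta_m\to0$. Identify this plane with $\mathbb C$, so that $G_m$ is multiplication by $\mathrm e^{\mathrm i\theta_m}$.

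Let node 1 be the center of the star, and give every node self-weight $1/2$. The arcs into node 1 have weight $1/(2(n-1))$ and gain $R_m$. The arcs out of node 1 have weight $1/2$ and gain $\tilde R_m^{\mathsf T}$. Call the resulting update $A_m$. If $x_1=\tilde R_mu$ and $x_2=\dots=x_n=v$, it acts by
$$
u\mapsto\tfrac12(u+G_mv),\qquad v\mapsto\tfrac12(u+v).
$$
Let $z^m$ be the state given by a unit vector $v$ of the plane and $u=\mathrm e^{\mathrm i\theta_m/2}v$. Starting from $z^m$, each step multiplies both $u$ and $v$ by
$$
\mu_m=\tfrac12\big(1+\mathrm e^{\mathrm i\theta_m/2}\big)=\mathrm e^{\mathrm i\theta_m/4}\cos(\theta_m/4).
$$
Along this trajectory, $r(k)=2\sin(\theta_m/4)\cos^k(\theta_m/4)$. For $0\le k\le\theta_m^{-2}$, the last factor is at least $1-k\theta_m^2/32\ge31/32$. So, for large $m$, we have $r(k)>\varepsilon_m:=\theta_m/4$ at all these steps. This gives $N(\varepsilon_m)\ge\varepsilon_m^{-2}/16$.

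For nonconvergence, put $K_m=\lceil4\pi/\theta_m\rceil$ and $\Phi_m=A_m^{K_m}$. Then $\mu_m^{K_m}\to-1$. Pass to a subsequence with $z^m\to z$, so that $|z_i|=1$ for all $i$. Since $\Phi_m$ is nonexpansive in $\|\cdot\|$,
$$
\|\Phi_mz+z\|\le2\|z-z^m\|+|\mu_m^{K_m}+1|\to0 .
$$
After passing to a further subsequence and relabeling, $\sum_m\|\Phi_mz+z\|\le1/2$. Start from $z$ and apply $\Phi_1,\Phi_2,\dots$ in turn. By nonexpansiveness,
$$
\|\Phi_m\cdots\Phi_1z-(-1)^mz\|\le\tfrac12\quad\text{for every }m .
$$
Thus no node state converges. ∎

### 3.3 Proof of Theorem 2.3: Upper Bounds

Let $\sigma$ be connected on $U$, and let $F$ be a $\sigma$-invariant bundle. Denote by $\delta(U,\sigma,F)$ the greatest length of a chain on $U$ with $\sigma_h\subseteq\sigma$ and $F^h\subseteq F$. We need three facts.

**(a)** *If $U'\subseteq U$ and $\tau\subseteq\sigma$ is a connected arc set on $U'$, then $\delta(U',\tau,F|_{U'})\le\delta(U,\sigma,F)$.*

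Choose a forest in $\sigma$ that joins each node of $U\setminus U'$ to $U'$ by a unique path, ignoring directions. Given a chain on $U'$, add this forest to each arc set. Invariant bundles and vectors of zero discrepancy extend uniquely along the forest, and the extension preserves inclusions. The result is a chain on $U$. Its bundles lie in $F$ because $F$ is $\sigma$-invariant.

**(b)** *If $F$ is $\sigma$-irreducible, $\tau\subseteq\sigma$ is connected on $U$, and $F\cap L_\tau\ne F\cap L_\sigma$, then $\delta(U,\tau,F)\le\delta(U,\sigma,F)-1$.*

Suppose that $F\cap L_\sigma$ contains $z\ne0$. Irreducibility then gives $F_i=\mathbb Rz_i$ for all $i$. As $\tau$ is connected, $F\cap L_\tau$ has dimension at most one, so it equals $F\cap L_\sigma$. This is excluded. Thus $F\cap L_\sigma=\{0\}\ne F\cap L_\tau$, and $(\sigma,F)$ can be appended to any chain counted by $\delta(U,\tau,F)$.

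**(c)** *Let $P_F$ be the nodewise orthogonal projection onto $F$. It commutes with every update that uses only arcs of $\sigma$. For $x\in F$ and $\tau\subseteq\sigma$, we have $\operatorname{dist}(x,L_\tau)=\operatorname{dist}(x,F\cap L_\tau)$. Finally, $F$ is an orthogonal sum of at most $d$ bundles that are $\sigma$-irreducible.*

Orthogonality gives $P_{F_i}R=RP_{F_j}$ for $(j,i,R)\in\sigma$. This proves the first assertion and shows that $P_FL_\tau\subseteq F\cap L_\tau$. The second follows because $P_F$ fixes $x$ and is nonexpansive in $\|\cdot\|$. The third holds because nodewise orthogonal complements of invariant bundles are invariant, and all fibers of an invariant bundle have the same dimension.

To prove (i), we show by induction on $q$ that a run on $U$ that uses only arcs of $\sigma$ and stays in $F$ satisfies
$$
N(\varepsilon)\le C\ell^{\,q}\qquad\text{whenever}\qquad |U|-1+\delta(U,\sigma,F)\le q. \tag{6}
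$$
If $|U|=1$, there are no arcs. This covers $q=0$, so let $|U|\ge2$.

By (c), the run is a sum of at most $d$ runs in irreducible bundles contained in $F$. If $r(k)>\varepsilon$, one of them has a discrepancy above $\varepsilon/d$ at step $k$. Since $\ell(\varepsilon/d)\le C\ell(\varepsilon)$, we may assume that $F$ is irreducible.

Declare $\tau\subseteq\sigma$ complete if it is connected on $U$ and $F\cap L_\tau=F\cap L_\sigma$. Then (5) holds by (c). Consider a subrun whose set $\tau$ of used arcs is incomplete.

- If $\tau$ is connected, (b) and the induction hypothesis bound its count by $C\ell^{q-1}$.
- If $\tau$ is disconnected, the subrun splits into at most $n$ runs on smaller node sets. By (a) and the induction hypothesis, each has count at most $C\ell^{q-1}$.

Lemma 3.3 now gives (6). Taking $U=V$, all possible arcs for $\sigma$, and $F=(\mathbb R^d)^V$ proves (i).

For (ii), keep $U=V$ and consider runs in which the arcs of any $T$ consecutive steps are strongly connected. We show by induction on $h$ that $\delta(V,\sigma,F)\le h$ implies $N(\varepsilon)\le C\ell^{1+h}$. Reduce to irreducible $F$ and define completeness as before. A subrun with disconnected $\tau$ has fewer than $T$ steps. By (b), a connected incomplete $\tau$ cannot occur if $h=0$, and otherwise gives a count of at most $C\ell^h$. Lemma 3.3 with $J=T+C\ell^h$ completes the proof. ∎

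### 3.4 Proof of Theorem 2.3: Lower Bounds

For an arc $e=(j,i,R)$, define the operator $Q_e$ by $(Q_ex)_i=Rx_j-x_i$, with all other components zero. The *reverse* of $e$ is $(i,j,R^{\mathsf T})$. Adding reverses changes neither $L_\sigma$ nor the invariant bundles. All arc sets in this subsection are therefore taken closed under reversal.

We prove the two bounds together. In *case I*, a *pattern* is a nonempty arc set with at most one arc per ordered pair of nodes. In *case II*, a pattern must also be connected on $V$, and we consider only sets $\sigma$ connected on $V$. In both cases, each arc of $\sigma$ belongs to a pattern contained in $\sigma$. In case II, such a pattern is obtained by completing the arc to a spanning tree.

A *step* with pattern $E$ is an operator
$$
A=I+\sum_{e\in E}w_eQ_e,\qquad \lambda<w_e<\frac{1-\lambda}{n-1}.
$$
Such weights exist because $\lambda<1/n$, and they satisfy Assumption 2.2. A *$\sigma$-word* is a finite sequence of steps $A_1,\dots,A_m$ with patterns contained in $\sigma$. Its *product* is $A_m\cdots A_1$. Its *increments* are the $m$ operators $(A_k-I)A_{k-1}\cdots A_1$.

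A *$\sigma$-space* is a quotient $X=Y/Z$, where $Z\subseteq Y\subseteq(\mathbb R^d)^V$ are subspaces invariant under all $Q_e$, $e\in\sigma$. We give $X$ the quotient Euclidean norm and write $|M|_X$ for the operator norm. Passing to an invariant subspace or to a quotient does not increase operator norms. We call $X$ *simple* if it is nonzero and has no proper nonzero subspace invariant under all these $Q_e$.

We say that $X$ has *order $q$* if there is $c>0$ such that, for every sufficiently small $\varepsilon$, some $\sigma$-word has at least $c\ell^q$ increments $M$ with $|M|_X>\varepsilon$. It has order $q$ *without collapse* if these words can also be chosen with products of norm at least $c$ on $X$.

**Lemma 3.4.** *A simple $\sigma$-space of order $q$ without collapse has order $q+1$.*

*Proof.* List all patterns contained in $\sigma$, and repeat the list $\dim X$ times. Let $f(w)$ be the product of the corresponding word, acting on $X$. The vector $w$ of all its weights ranges over a bounded open box, which we equip with the uniform probability measure.

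Each factor of $f(w)$ is affine in its own weights. Hence the linear span of the values of $f$ contains every product obtained by replacing each factor by $I$ or by one of its operators $Q_e$. In particular, it contains all products of at most $\dim X$ operators $Q_e$, $e\in\sigma$, including the empty product.

Applied to any $v\ne0$, these products span $X$. Indeed, the spans obtained from products of length at most $0,1,2,\dots$ grow strictly until they are invariant, and $X$ is simple. So the polynomial $w\mapsto\langle u,f(w)v\rangle$ is nonzero for all unit vectors $u,v\in X$.

It follows that there is $\gamma\in(0,1)$ such that
$$
\Pr\big(|\langle u,f(w)v\rangle|\ge\gamma\big)\ge\tfrac34\quad\text{for all unit }u,v .
$$
Otherwise, there are unit vectors $u_m,v_m$ with $\Pr(|\langle u_m,f(w)v_m\rangle|<1/m)>1/4$. Since $f$ is bounded, a limit point $(u,v)$ satisfies $\Pr(|\langle u,f(w)v\rangle|\le\eta)\ge1/4$ for every $\eta>0$. A nonzero polynomial would then vanish on a set of positive measure.

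Given nonzero operators $M,P$ on $X$, choose unit vectors $y,y'$ at which $P$ and $M^*$ attain their norms. Taking $v$ along $Py$ and $u$ along $M^*y'$ gives
$$
\Pr\big(|Mf(w)P|_X\ge\gamma|M|_X|P|_X\big)\ge\tfrac34. \tag{7}
$$

Now take a word $\omega$ given by the hypothesis for the threshold $\sqrt\varepsilon$, with $c\le1$. Let $\Pi$ be its product, and call its increments of norm above $\sqrt\varepsilon$ *large*. For fixed $P\neq0$, the event in (7) fails for $M=\Pi$ with probability at most $1/4$. By Markov's inequality, it fails for more than half of the large increments with probability at most $1/2$. So some $w$ works for $\Pi$ and for at least half of the large increments.

Put $P_0=I$. Choose such a vector $w^t$ for $P=P_{t-1}$, and set $P_t=\Pi f(w^t)P_{t-1}$. This defines a word whose $t$th round consists of the word with product $f(w^t)$, followed by $\omega$. We have $|P_t|_X\ge(\gamma c)^t$. Round $t$ therefore contains at least $\frac c2\ell(\sqrt\varepsilon)^q$ increments of the whole word with norm greater than $(\gamma c)^t\sqrt\varepsilon$. This quantity is at least $\varepsilon$ as long as
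$$
t\le\frac{\log(1/\varepsilon)}{2\log(1/(\gamma c))}.
$$
Since $\ell(\sqrt\varepsilon)\ge\ell(\varepsilon)/2$, these rounds show that $X$ has order $q+1$. ∎

We use two consequences of the lemma.

**(A)** *A simple $\sigma$-space on which some $Q_e$, $e\in\sigma$, is nonzero has order $1$.* For generic weights, a step whose pattern contains $e$ is neither $0$ nor $I$ on $X$. This single step gives order $0$ without collapse.

**(B)** *Let $\sigma'\subseteq\sigma$, and let $X$ be a simple $\sigma$-space with a nonzero vector annihilated by all $Q_e$, $e\in\sigma'$. If a quotient of a subspace of $X$ is a $\sigma'$-space of order $q$, then $X$ has order $q+1$.* The increments of a $\sigma'$-word are at least as large on $X$ as on that quotient. Its product fixes a nonzero vector of $X$, so it has norm at least one. Hence Lemma 3.4 applies.

*The levels of a tree.* Fix a chain $(\sigma_t,F^t)$ of length $\delta$ on $V$. Let $\sigma_0\subseteq\sigma_1$ be a spanning tree with its reverses. Choose $0\ne z\in F^1\cap L_{\sigma_0}$ by transporting a nonzero vector of $F^1_1$ along the tree. If $\delta=0$, take any spanning tree and any nonzero $z\in L_{\sigma_0}$.

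Number the nodes so that $\{1,\dots,m\}$ spans a subtree $\tau_m$ of $\sigma_0$ for each $m$. For $2\le m\le n$, put
$$
Y=\{(\alpha_1z_1,\dots,\alpha_nz_n):\alpha\in\mathbb R^n\},\qquad Z_m=\{y\in Y:\alpha_1=\dots=\alpha_m\},\qquad X_m=Y/Z_m .
$$
In the coordinates $\alpha$, the operator of a tree arc from $j$ to $i$ is $\alpha\mapsto(\alpha_j-\alpha_i)\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector. So $Z_m$ is the common kernel in $Y$ of the $Q_e$, $e\in\tau_m$, and each of them is nonzero on $X_m$.

The $\tau_m$-space $X_m$ is simple. Indeed, an invariant subspace of $Y$ strictly larger than $Z_m$ contains some $Q_ey\ne0$, and hence some $\mathbf e_i$ with $i\le m$. Following the tree, it contains $\mathbf e_1,\dots,\mathbf e_m$, so it equals $Y$.

In case II, (A) shows that $X_n$ has order $1$. In case I, (A) shows that $X_2$ has order $1$. For $m\ge3$, the space $X_{m-1}$ is a quotient of $X_m$, and the operators of $\tau_{m-1}$ annihilate $Z_{m-1}/Z_m\ne\{0\}$. Repeated use of (B) shows that $X_n$ has order $n-1$ in case I.

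*The levels of the chain.* Each $F^t$ is a simple $\sigma_t$-space. To see this, let $Y'\subseteq F^t$ be a nonzero invariant subspace. Let $F'_i$ consist of those $v$ for which the state equal to $v$ at node $i$ and zero elsewhere lies in $Y'$. Since $F^t\cap L_{\sigma_t}=\{0\}$, some $Q_ey$ with $y\in Y'$ is nonzero. It is supported at a single node, so $F'\ne\{0\}$.

For $e=(j,i,R)$, the operator $Q_e$ sends $v$ at node $j$ to $Rv$ at node $i$. As $\sigma_t$ is closed under reversal, $F'$ is a $\sigma_t$-invariant bundle. Irreducibility gives $F'=F^t$, and so $Y'=F^t$.

If $\delta\ge1$, then $X_n$ is a quotient of $Y\subseteq F^1$, and $F^{t-1}\subseteq F^t$ for $t\ge2$. Also $F^t\cap L_{\sigma_{t-1}}\ne\{0\}$ for all $t\ge1$. We may therefore apply (B) $\delta$ times. This produces a space of order $q=n-1+\delta$ in case I, and of order $q=1+\delta$ in case II.

*Passing to a trajectory.* For small $\varepsilon$, we now have a word with at least $c\ell^q$ increments whose Euclidean operator norm on $(\mathbb R^d)^V$ exceeds $n\sqrt d\,\varepsilon$. For each such increment $M$, one of the $nd$ coordinate vectors $\xi$ satisfies $\|M\xi\|>\varepsilon$. A single $\xi$ does so for at least a fraction $1/(nd)$ of them. With $x(0)=\xi$, inequality (2) gives $N(\varepsilon)\ge c\ell^q/(nd)$. Continue the word forever by steps with pattern $\sigma_0$. The resulting system has all the properties stated in (iii). ∎

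### 3.5 Proof of Corollary 2.1

By Remark 2.2, $\delta=1$. The assertions about $N(\varepsilon)$ thus follow from Theorem 2.3.

Let $\rho=\max_{k\le t<k+T}r(t)$. By (2), $\|x(t)-x(k)\|\le(T-1)\rho$ for these $t$. Every arc $e$ from $j$ to $i$ used in this interval therefore satisfies
$$
\big||x_i(k)|-|x_j(k)|\big|\le r_e(x(k))\le(2T-1)\rho .
$$
These arcs connect $V$, so $g(k)\le2nT\rho$. Hence
$$
\#\{k:g(k)>\varepsilon\}\le T\,N\big(\varepsilon/(2nT)\big)\le C\ell^2 .
$$
The example in the next section attains this order. ∎

## 4. Numerical Example

Take two scalar agents with $x(0)=(1,1)^{\mathsf T}$ and the updates
$$
A_+=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},\qquad A_-=\begin{bmatrix}3/4&-1/4\\1/4&3/4\end{bmatrix}.
$$
The graph is fixed and bidirectional, and only one sign switches. Fix $K\ge2$. A *round* is one step $A_-$ followed by $K$ steps $A_+$. For $K=2$, the first values are as follows.

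| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $x_1(k)$ | $1$ | $1/2$ | $5/8$ | $11/16$ | $5/16$ |
| $x_2(k)$ | $1$ | $1$ | $7/8$ | $13/16$ | $25/32$ |
| $g(k)$ | $0$ | $1/2$ | $1/4$ | $1/8$ | $15/32$ |

For general $K$, write $x=(m-u,m+u)^{\mathsf T}$. The step $A_+$ preserves $m$ and halves $u$. The step $A_-$ gives $m'=(3m-u)/4$ and $u'=(m+3u)/4$. If $m>0$ and $0\le u\le m/4$ at the start of a round, then
$$
m'\ge\tfrac{11}{16}m,\qquad \tfrac14m\le u'\le\tfrac7{16}m .
$$
Both states stay positive during the round, so $g=2u$. Since $2^{-K}u'\le7m/64\le m'/4$, the same condition holds at the start of the next round.

In each of the first $K$ rounds, the $K$ states to which $A_+$ is applied satisfy
$$
g(k)\ge(11/16)^{K-1}2^{-K}>3^{-K}.
$$
For $\varepsilon\le1/9$, take $K=\lfloor\log_3(1/\varepsilon)\rfloor$. Then $g(k)>\varepsilon$ at $K^2$ or more instants.

For $n>2$, replace node 2 by $n-1$ identical copies, and divide its weight in the update of node 1 equally among them. The values are unchanged, and Assumption 2.2 holds for $\lambda\le1/(4(n-1))$. This proves the last assertion of Corollary 2.1.

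## 5. Conclusions

With reciprocal interactions and weights bounded below, the convergence theorem for signed networks extends to all finite sets of nonexpansive matrix gains, and the trajectories have uniformly bounded length. For orthogonal gains closed under inversion and a sufficiently small weight bound, finiteness is necessary, and the depth determines the worst-case number of steps with a large discrepancy. For signed networks this number has order $\log^2(1/\varepsilon)$ under uniform joint strong connectivity and $\log^n(1/\varepsilon)$ for bidirectional graphs. We have not determined the best dependence of the constants on $n$ and $\lambda$, or the exact exponents for gains that are not orthogonal.

## References

Altafini, C. (2013). Consensus problems on networks with antagonistic interactions. *IEEE Transactions on Automatic Control*, 58.

Chazelle, B. (2011). The total $s$-energy of a multiagent system. *SIAM Journal on Control and Optimization*, 49, 1680–1706.

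Chazelle, B. (2019). A sharp bound on the $s$-energy and its applications to averaging systems. *IEEE Transactions on Automatic Control*, 64. arXiv:1802.01207.

Chen, X., Belabbas, M.-A., & Başar, T. (2017). Cluster consensus with point group symmetries. *SIAM Journal on Control and Optimization*, 55. arXiv:1601.06346.

Feng, D.-J. (2009). Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. *Israel Journal of Mathematics*, 170.

Güntürk, C. S., & Thao, N. T. (2023). Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. *Linear Algebra and its Applications*.

Hendrickx, J. M. (2014). A lifting approach to models of opinion dynamics with antagonisms. *IEEE Conference on Decision and Control*.

Jadbabaie, A., Lin, J., & Morse, A. S. (2003). Coordination of groups of mobile autonomous agents using nearest neighbor rules. *IEEE Transactions on Automatic Control*, 48, 988–1001.

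Liu, J., Chen, X., Başar, T., & Belabbas, M.-A. (2017). Exponential convergence of the discrete- and continuous-time Altafini models. *IEEE Transactions on Automatic Control*, 62.

Lorenz, J. (2005). A stabilization theorem for dynamics of continuous opinions. *Physica A*, 355, 217–223.

Meng, Z., Shi, G., Johansson, K. H., Cao, M., & Hong, Y. (2016). Behaviors of networks with antagonistic interactions and switching topologies. *Automatica*, 73. arXiv:1402.2766.

Meshulam, R. (1996). On products of projections. *Discrete Mathematics*, 154.

Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. *IEEE Transactions on Automatic Control*, 50, 169–182.

Parasnis, R., Franceschetti, M., & Touri, B. (2022). Towards a Perron–Frobenius theorem for strongly aperiodic stochastic chains. arXiv:2204.00573.

Proskurnikov, A. V., Calafiore, G. C., & Cao, M. (2020). Recurrent averaging inequalities in multi-agent control and social dynamics modeling. *Annual Reviews in Control*, 49. arXiv:1910.14465.

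Proskurnikov, A. V., & Cao, M. (2017). Modulus consensus in discrete-time signed networks and properties of special recurrent inequalities. *IEEE Conference on Decision and Control*. arXiv:1703.06853.

Touri, B., & Nedić, A. (2014). Product of random stochastic matrices. *IEEE Transactions on Automatic Control*, 59.

Tsitsiklis, J. N., Bertsekas, D. P., & Athans, M. (1986). Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Transactions on Automatic Control*, 31.

Wang, L., Liu, J., Morse, A. S., Anderson, B. D. O., & Fullmer, D. (2018). A generalized discrete-time Altafini model. arXiv:1802.08751.
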